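# Local Minimizers in Robust Representation Learning: Counterexamples, Lower Bounds, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust methods for representation multi-task learning (MTL) often minimize a non-convex objective, so it matters whether their guarantees extend to local minimizers. Tian, Gu and Feng conjectured that their penalized empirical risk minimization (ERM) has no bad local minimizer when a small fraction $\epsilon$ of the tasks are outliers. We disprove this with a single outlier task, and then determine how well any objective of the same general form can do. Suppose a $k$-dimensional subspace is fitted to tasks of intrinsic dimension $r\ge2$ by minimizing a sum of rotation-invariant per-task losses, which need not be convex, monotone or differentiable. For small $\epsilon r$, outliers can create a local minimizer with error at least of order $(\epsilon r)^2/(k-r+1)$, however large the sample size. A Huber-type objective attains this rate at *every* local minimizer, up to terms that vanish with the sample size. For large $\epsilon r$, the optimal rate jumps to $\min\{1,\sqrt{\epsilon r/(k-r+1)}\}$.

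## 1. Introduction

### 1.1 Local Minimizers in Representation Multi-task Learning

Representation MTL pools regression tasks whose coefficients lie near a common subspace. There are $T$ tasks with $n$ observations each. For $t$ in an unknown set $S$,

$$y_i^{(t)}=(x_i^{(t)})^\top\beta_t+\xi_i^{(t)},\qquad i=1,\dots,n,$$

and $\beta_t\in\mathbb R^p$ is within distance $h$ of an $r$-dimensional subspace $U$. The remaining tasks, at most $\epsilon T$ in number, are arbitrary.

Let $f_t(\beta)=\|Y_t-X_t\beta\|^2/(2n)$. Tian, Gu and Feng (2025), henceforth TGF, first minimize

$$\frac1T\sum_{t=1}^T\Big[f_t(A_t\vartheta_t)+\frac{\lambda}{\sqrt n}\|A_tA_t^\top-\bar A\bar A^\top\|\Big]\tag{1}$$

over $\vartheta_t\in\mathbb R^r$ and $p\times r$ matrices $A_t,\bar A$ with orthonormal columns. They then take $\hat\beta_t$ to minimize $f_t(\beta)+\gamma n^{-1/2}\|\beta-\hat A_t\hat\vartheta_t\|$. Write $\sigma=\sqrt{(p+\log T)/n}$. For unit-norm coefficients and $\epsilon\le cr^{-3/2}$, their Theorem 2 states that a global minimizer of (1) gives

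$$\max_{t\in S}\|\hat\beta_t-\beta_t\|\lesssim\Big(r\sqrt{\frac p{nT}}+\sqrt{\frac{r(r+\log T)}n}+\sqrt r\,h+\epsilon r^{3/2}\sigma\Big)\wedge\sigma.\tag{2}$$

In practice, (1) is solved by a gradient method. TGF extend (2) to local minimizers in a basin around $U$, and conjecture in their Section 2.2.2 that the restriction to a basin is unnecessary.

We ask how far such an extension can go if the loss, the penalty and the dimension of the fitted subspace may all be redesigned.

### 1.2 Related Works

**Robust MTL:** Duan and Wang (2023) obtain robustness by penalization. In the Gaussian location model, Tian, Li and Avella Medina (2026) show that global minimizers pay $\epsilon\sqrt{p/n}$ for a broad class of penalties. That cost vanishes as $n\to\infty$, whereas the cost found here does not. Huang, Feng and Ying (2025) absorb outliers by fitting more than $r$ dimensions. We quantify what each additional dimension can achieve.

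**Landscapes without adversarial outliers:** Tripuraneni, Jin and Jordan (2021) analyze local minimizers of a regularized multi-task ERM. McRae and Zhang (2026) give sharp landscape thresholds for smooth low-rank problems. Wang, Díaz and Jiang (2026) show that a nonsmooth empirical risk can have spurious minimizers near population saddles.

**Robust subspace recovery:** This is the closest line of work. Spurious minima of particular energies, including smoothed least absolute deviations, were observed by Lerman and Zhang (2014) and Lerman and Maunu (2018). Our counterexample transfers that mechanism to (1). Maunu, Zhang and Lerman (2019) establish a benign landscape near the truth. Lerman, Li, Maunu and Zhang (2025) prove global convergence, under deterministic conditions, by reducing the smoothing during the iterations. We know of no earlier lower bound on the worst local minimizer that holds for all losses.

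### 1.3 Our Contributions

(i) We disprove the conjecture of TGF (Theorem 1).

(ii) We bound the error of every local minimizer of a Huber-type objective (Theorem 2 and Corollary 3).

(iii) Our main result is a lower bound for every additive, rotation-invariant objective (Theorem 4). It determines the optimal rate in the noiseless problem (Corollary 5).

The table compares contamination terms in the subspace error for small $\epsilon r$, up to logarithmic factors. Here $k$ is the fitted dimension.

| Method | Solution | Contamination term |
|---|---|---|
| Penalized ERM (TGF) | global minimizer | $\lesssim\epsilon r^{3/2}\sqrt{p/n}$ |
| Spectral method (TGF) | SVD | $\lesssim\sqrt{\epsilon r}$ |
| Penalized ERM (Theorem 1) | worst local minimizer | $\ge0.99$ |
| Huber-type (Theorem 2) | worst local minimizer | $\lesssim\epsilon r\sqrt{p/n}+(\epsilon r)^2/(k-r+1)$ |
| Any additive criterion (Theorem 4) | worst local minimizer | $\gtrsim(\epsilon r)^2/(k-r+1)$ |

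### 1.4 Notations and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors. Let $\mathcal G_k$ be the set of $k$-dimensional subspaces of $\mathbb R^p$, where $r\le k<p$. For a subspace $V$, let $P_V$ be its projector and $N_V=I-P_V$. For a unit vector $u$, let $\angle(u,V)=\arcsin\|N_Vu\|$. Define

$$m=k-r+1,\qquad \operatorname{err}(V)=\|N_VP_U\|.$$

Thus $\operatorname{err}(V)$ is the approximation error for the worst unit-norm task in $U$. It equals $\|P_V-P_U\|$ when $k=r$. The constants $c,C$ may change between occurrences, and $0<\epsilon\le1/2$ throughout. Local minimizers are not required to be strict.

Section 2 states the results and Section 3 discusses their scope. The appendices contain all proofs.

## 2. The Worst Local Minimizer under Task Contamination

### 2.1 Problem Set-up

The upper bounds use the model of TGF with bounded signals.

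**Assumption 1.** The tasks in $S$ are independent, with i.i.d. observations within each task. The covariates are centered and sub-Gaussian, with covariance eigenvalues in $[c,C]$. The noise is centered, sub-Gaussian and independent of the covariates.

**Assumption 2.** For $t\in S$, $\|\beta_t\|\le1$ and $\|N_U\beta_t\|\le h$. The $r$-th singular value of $|S|^{-1/2}(\beta_t)_{t\in S}$ is at least $c_*/\sqrt r$, for a constant $c_*>0$.

The lower bounds need only a small part of this model. A *standard task* has $N(0,I_p)$ covariates, $N(0,1)$ noise and a unit coefficient vector. A *standard instance* satisfies both assumptions with $h=0$ and $c_*^2=1/5$, and its outliers are also independent standard tasks, possibly with random coefficients.

**Definition.** An *additive criterion* is an objective

$$\hat F(V)=\frac1T\sum_{t=1}^T\rho(V;X_t,Y_t),\qquad V\in\mathcal G_k,$$

with the following two properties.

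1. $\rho(OV;XO^\top,Y)=\rho(V;X,Y)$ for every orthogonal matrix $O$.
2. $|\rho(V;X,Y)-\rho(V';X,Y)|\le\ell(X,Y)\|P_V-P_{V'}\|$, where $\mathbb E\ell^2\le\mathcal L^2<\infty$ and $\mathbb E|\rho|<\infty$ for standard tasks.

The function $\rho$ may depend on $n,p,r,k,T$ and $\epsilon$. Minimizing (1) over the task-specific variables gives an additive criterion in $V=\operatorname{col}(\bar A)$. The same holds if the penalty is replaced by any Lipschitz function of the principal angles. Other examples are the method of moments and principal component analysis of single-task estimates clipped at a fixed radius. A local minimizer of such a profiled objective, completed by optimal task-specific variables, is a local minimizer of the joint objective.

### 2.2 Bad Local Minimizers of Penalized ERM

**Theorem 1 (Counterexample).** Let $p>r\ge1$, $\log T\le p$ and $\lambda=C_\lambda\sqrt{r(p+\log T)}$. There are constants $c,C>0$, depending only on $C_\lambda>0$, with the following property. Suppose that $\epsilon T$ is a positive integer, $\epsilon\le cr^{-3/2}$ and $n\ge Cp/(r\epsilon^4)$. Then on some standard instance, with probability at least $1-e^{-p}$, objective (1) has a local minimizer with $\operatorname{err}(\operatorname{col}\bar A)\ge0.99$. For every $\gamma\ge0$, the resulting estimates satisfy

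$$\|\hat\beta_t-\beta_t\|\ge c\sqrt{p/n}$$

for at least $T/(2r)$ tasks in $S$.

Fix $r$, take $\epsilon=1/T$, $p=T$ and $n=CT^5$, and let $T\to\infty$. The right side of (2) is then $o(\sqrt{p/n})$. Hence one outlier task refutes the conjecture. For $r=1$, this minimizer is also strict up to signs, as shown after the proof.

### 2.3 Algorithm and Upper Bounds

Let $H_\tau(x)=x^2/2$ for $0\le x\le\tau$, and $H_\tau(x)=\tau x-\tau^2/2$ for $x>\tau$.

**Algorithm 1.**

- *Step 1 (Single-task regression).* Compute the minimum-norm least squares estimate $\tilde\beta_t$. Let $b_t$ be its projection onto the centered ball of radius 2.
- *Step 2 (Aggregation).* Take any local minimizer $V\in\mathcal G_k$ of $T^{-1}\sum_tH_\tau(\|N_Vb_t\|)$.

Step 2 uses an additive criterion, namely the smoothed energy of Lerman and Maunu (2018) applied to the single-task estimates. What is new is the choice of $\tau$ and the resulting guarantee. Put

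$$\eta_0=\sqrt{\frac{pr}{nT}}+\sqrt{\frac rn}+\sqrt r\,h,\qquad \sigma_\epsilon=\sqrt{\frac{p+\log(1/\epsilon)}n}.$$

**Theorem 2 (Upper bound for all local minimizers).** Under Assumptions 1 and 2, each statement below holds with probability at least $1-2e^{-p}$, simultaneously for all outlier data and all local minimizers $V$.

(i) If $\epsilon r\le c$ and $C(\epsilon r/m+\sigma_\epsilon+\eta_0)\le\tau\le1$, then $\operatorname{err}(V)\lesssim\eta_0+\epsilon r\tau$. For the smallest such $\tau$,

$$\operatorname{err}(V)\lesssim\eta_0+\epsilon r\sigma_\epsilon+\frac{(\epsilon r)^2}{m}.$$

(ii) If $\tau=2$ and $\sigma_\epsilon\le c$, then $\operatorname{err}(V)\lesssim\eta_0+\sqrt{\epsilon r/m}$.

A correction in the spirit of the second step of TGF gives coefficient estimates that adapt to $h$.

**Corollary 3.** Under the same assumptions, let $k=r$, $1/T\le\epsilon\le c/r$, $\sigma\le c$ and $\tau=C(\epsilon r+\sigma)$. Let $\hat\beta_t$ be the projection of $P_V\tilde\beta_t$ onto the ball with center $\tilde\beta_t$ and radius $C\sigma$. With probability at least $1-2e^{-p}-1/T$, every local minimizer gives

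$$\max_{t\in S}\|\hat\beta_t-\beta_t\|\lesssim\Big(\sqrt{\frac{pr}{nT}}+\sqrt{\frac{r+\log T}n}+\sqrt r\,h+\epsilon r\sigma+(\epsilon r)^2\Big)\wedge\sigma.$$

Apart from $(\epsilon r)^2$, each term is at most its counterpart in (2). We show next that this additional term cannot be removed from the subspace error.

### 2.4 Lower Bound

Let $C_0=48^2$ and

$$\mathcal R=\begin{cases}(\epsilon r)^2/m,&\epsilon r\le1,\\[2pt] \sqrt{\epsilon r/m}\wedge1,&\epsilon r\ge C_0,\end{cases}\qquad\qquad\delta=10^{-7}\mathcal R.$$

We have not optimized the constants. By invariance, the expected loss of a standard task with coefficient $\beta$ equals $G(\angle(\beta,V))$ plus a constant. Here $G$ is continuous on $[0,\pi/2]$, and we normalize it by $\min G=0$. Define the *margin* $\Gamma=\min_{\theta\ge4\delta}G(\theta)$.

**Theorem 4 (Lower bound for all additive criteria).** Let $2\le r\le k\le p/3$, and suppose that $\epsilon r\le1$ or $\epsilon r\ge C_0$. Consider any $n$ and any additive criterion.

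(i) If $\Gamma=0$, then on a standard instance without outliers, $\mathbb E\hat F$ has a global minimizer with error at least $\delta$.

(ii) If $\Gamma>0$ and $T\ge Ckp\,\{\mathcal L/(\epsilon^2\delta\Gamma)\}^2$, then on some standard instance,

$$\mathbb P\big(\hat F\text{ has a local minimizer }V\text{ with }\operatorname{err}(V)\ge10^{-7}\mathcal R\big)\ge0.99.$$

When $\epsilon r\ge C_0$, every global minimizer has at least this error on the same event.

The condition on $T$ serves only to make $\hat F$ close to its expectation. It involves $n$ only through the ratio $\mathcal L/\Gamma$.

The following heuristic explains the first rate. Suppose $G$ has slope of order one at large angles and curvature $H$ at zero. Each direction of $U$ is held by inliers of mass $1/r$, so outliers can drag it by $\epsilon r/H$. Alternatively, outliers can hold $m$ wrong directions, each with stiffness $\epsilon H/m$, and so force one direction of $U$ out of $V$. The omitted direction pulls back only to second order, with curvature $1/r$. Escaping requires $H\lesssim m/(\epsilon r)$, which leaves a bias of $(\epsilon r)^2/m$. The proof replaces slope and curvature by quantities defined for every continuous $G$.

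### 2.5 The Sharp Rate in the Noiseless Problem

For a continuous $G:[0,\pi/2]\to\mathbb R$ and a finite measure $\nu$ on the unit sphere, let

$$F_\nu(V)=\int G(\angle(u,V))\,d\nu(u).$$

Call $\nu=\nu_{\rm in}+\nu_{\rm out}$ *admissible* if $\nu_{\rm in}$ is a probability measure on $U$ with second moment at least $P_U/(5r)$, and $\nu_{\rm out}$ has mass at most $\epsilon$. Let $\mathcal E(G)$ be the supremum of $\operatorname{err}(V)$ over admissible $\nu$ and local minimizers $V$ of $F_\nu$.

**Corollary 5.** Let $2\le r\le k\le p/3$. With the infimum taken over all continuous $G$,

$$\inf_G\mathcal E(G)\asymp\begin{cases}\dfrac{(\epsilon r)^2}{k-r+1},&\epsilon r\le10^{-3},\\[10pt] \sqrt{\dfrac{\epsilon r}{k-r+1}}\wedge1,&\epsilon r\ge C_0.\end{cases}$$

As $\epsilon r$ crosses a window of constant width, the rate jumps from order $1/m$ to order $1/\sqrt m$. The next statement shows that the first rate is due entirely to local minimizers, and that the condition $r\ge2$ is necessary.

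**Proposition 6.** Let $\nu$ be admissible.

(i) If $G(\theta)=\sin\theta$ and $\epsilon r<1/5$, every global minimizer of $F_\nu$ contains $U$.

(ii) If $r=1$ and $G(\theta)=\theta$, every local minimizer of $F_\nu$ contains $U$.

## 3. Discussions

The conjecture of TGF fails for a reason that does not depend on their penalty. A loss sharp enough for the inliers to hold the correct subspace in place also lets the outliers hold a wrong one. For $r\ge2$ and small $\epsilon r$, the best compromise has error of order $(\epsilon r)^2/(k-r+1)$.

These results concern landscapes and do not imply computational hardness. They do not restrict well-initialized methods, filtering, or methods that change the objective as they run.

Three questions remain open. We have not located the transition inside the window $10^{-3}<\epsilon r<C_0$. We have not shown that the noise terms in Theorem 2 are necessary. Finally, our argument does not cover losses that break rotation invariance.

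## Appendix A. General Lemmas

### A.1 Lemmas

A *trap of depth* $\Delta>0$ for a continuous function $F$ on $\mathcal G_k$ is a compact set $K$ containing a point $V_0$ such that $F\ge F(V_0)+\Delta$ on the boundary of $K$. If $\tilde F$ is continuous and $\tilde F-F$ has oscillation less than $\Delta$, every minimizer of $\tilde F$ over $K$ is interior. It is therefore a local minimizer on $\mathcal G_k$.

To *tilt* a unit vector $v$ by $\psi\in[0,\pi/2]$ means to replace it by $\cos\psi\,v+\sin\psi\,v'$, where $v'$ is a new unit vector orthogonal to all others in the construction. Each construction below uses at most $3k\le p$ orthonormal vectors.

**Lemma 7.** Let $v_1,\dots,v_k$ be orthonormal, and let $V$ be spanned by their tilts by $\psi_1,\dots,\psi_k$.

(i) For $u\in\operatorname{span}(v_1,\dots,v_k)$, $\|N_Vu\|^2=\sum_j\sin^2\psi_j\,\langle u,v_j\rangle^2$.

(ii) Fix $j$, an angle $\theta\in[0,\pi/2]$ and a further new direction $v_j''$. Put $\alpha'=(\psi_j+\theta)\wedge\frac\pi2$. There is a unit vector $z^\perp\in\operatorname{span}(v_j',v_j'')$ such that $z=\cos\alpha'\,v_j+\sin\alpha'\,z^\perp$ satisfies $\angle(z,V)=\theta$.

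Let $\Omega_W$ be the uniform distribution on the unit sphere of $W$, with $\Omega_{\{0\}}=0$. Let $g(a)=\min_{\theta\ge a}G(\theta)$.

**Lemma 8.** If $G\ge0$, $W\ne\{0\}$ and $\|N_VP_W\|_F^2\ge2a^2\dim W$ with $a>0$, then $F_{\Omega_W}(V)\ge g(a)/12$.

We also use two elementary facts. A subspace of dimension $k+d$ contains a $d$-dimensional subspace orthogonal to any given $V\in\mathcal G_k$. If $b\perp V$ is a unit vector, then $\|P_Wb\|\le\|N_VP_W\|$ for every subspace $W$.

### A.2 Proofs of Lemmas

**Proof of Lemma 7.** Let $y_j$ be the tilt of $v_j$. Part (i) follows from $P_Vv_j=\cos\psi_j\,y_j$. In (ii), $\|P_Vz\|=|\langle z,y_j\rangle|$. If $\psi_j+\theta\le\pi/2$, take $z^\perp=v_j'$. Otherwise $\cos\theta<\sin\psi_j$, and we choose $z^\perp$ with $\langle z^\perp,v_j'\rangle=\cos\theta/\sin\psi_j$. ∎

**Proof of Lemma 8.** Put $d=\dim W$, $Q=P_WN_VP_W$ and $Z=u^\top Qu$ with $u\sim\Omega_W$. Then $\mathbb EZ=\operatorname{tr}Q/d\ge2a^2$, and

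$$\mathbb EZ^2=\frac{(\operatorname{tr}Q)^2+2\operatorname{tr}Q^2}{d(d+2)}\le3(\mathbb EZ)^2.$$

The Paley–Zygmund inequality gives $\mathbb P(Z\ge a^2)\ge1/12$. On this event, $\angle(u,V)\ge a$. ∎

## Appendix B. Proofs of the Main Results

### B.1 Two Deterministic Propositions

**Proposition 9.** Let $\nu=\nu_{\rm in}+\nu_{\rm out}$ be a finite measure on the centered ball of radius 2, where $\nu_{\rm out}$ has mass at most $2\epsilon$. Suppose that $\int\langle b,v\rangle^2d\nu_{\rm in}(b)$ is at least $\mu/r$ for all unit $v\in U$, and at most $\omega^2$ for all unit $v\perp U$. Put $\bar\omega=\omega\sqrt{r/\mu}$ and $\bar\epsilon=\epsilon r/\mu$. Let $V$ be a local minimizer of $\int H_\tau(\|N_Vb\|)\,d\nu(b)$.

(i) Suppose that $\bar\epsilon\le1/50$, that $\max\{200\bar\epsilon/m,\,50\bar\omega\}\le\tau\le1$, and that $\|N_Ub\|\le\tau/2$ on the support of $\nu_{\rm in}$. Then $\operatorname{err}(V)\le4\bar\omega+6\bar\epsilon\tau$.

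(ii) If $\tau=2$, then $\operatorname{err}(V)\le2\bar\omega+\sqrt{8\bar\epsilon/m}$.

**Proposition 10.** Let $r,k,p,\epsilon$ be as in Theorem 4, and let $G$ be continuous with $\min G=0$ and $\Gamma>0$. Put $\Delta=\epsilon^2\delta\Gamma/200$. There is an admissible $\nu$ such that $F_\nu$ has a trap of depth $\Delta$ contained in $\{\operatorname{err}\ge\delta\}$. Its inlier part is uniform on $r$ vectors and has second moment at least $2P_U/(5r)$. If $\epsilon r\ge C_0$, then also $F_\nu\ge\min F_\nu+\Delta$ on $\{\operatorname{err}\le\delta\}$.

### B.2 Proof of Theorem 1

Spread the inliers as evenly as possible over $e_1,\dots,e_r$, and give the outliers the coefficient $e_{r+1}$. We may assume $\epsilon r\le1/10$, so $T\ge10r$. The fraction $w_j$ of all tasks at $e_j$, for $j\le r$, then lies in $[1/(2r),2/r]$.

Gaussian covariance concentration, chi-square tail bounds and $T\le e^p$ give absolute constants $c_1,C_1$ such that, with probability at least $1-e^{-p}$, every task satisfies

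$$\tfrac12I\preceq X_t^\top X_t/n\preceq2I,\qquad c_1\sigma\le\|\tilde\beta_t-\beta_t\|\le C_1\sigma.$$

We work on this event. Put $\bar\lambda=\lambda/\sqrt n=C_\lambda\sqrt r\,\sigma$. The condition on $n$ ensures that

$$2C_1\sigma+4\bar\lambda<\epsilon^2r/16.\tag{3}$$

*Profiling.* Let $s_V(\beta)=\|N_V\beta\|/\|\beta\|$, with $s_V(0)=0$. The smallest projector distance from $V$ to an $r$-dimensional subspace containing $\beta$ is $s_V(\beta)$, attained by a plane rotation. Up to a constant, task $t$ therefore contributes

$$\rho_t(V)=\min_\beta\{f_t(\beta)-f_t(\tilde\beta_t)+\bar\lambda s_V(\beta)\}.$$

For every $\beta$, $|s_V(\beta)-s_V(\beta_t)|\le2\|\beta-\beta_t\|$. For an upper bound on $\rho_t$, take $\beta=\tilde\beta_t$. For a lower bound, use $d^2/4-2\bar\lambda d\ge-4\bar\lambda^2$ with $d=\|\beta-\tilde\beta_t\|$. These give

$$|\rho_t(V)/\bar\lambda-s_V(\beta_t)|\le2C_1\sigma+4\bar\lambda.\tag{4}$$

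*The trap.* Write $s_j=s_V(e_j)$ and $x=\sum_{j=2}^{r+1}s_j$. Since $\dim V=r$, we have $\sum_{j\le r+1}s_j^2\ge1$. Hence $s_1\ge s_1^2\ge1-x^2$, and

$$\frac1T\sum_ts_V(\beta_t)\ge w_1(1-x^2)+\epsilon x.$$

The left side equals $w_1$ at $\operatorname{span}(e_2,\dots,e_{r+1})$. It is at least $w_1+\epsilon^2r/8$ when $x=\epsilon r/4$. By (3) and (4), a minimizer $V$ of the profiled objective over $K=\{x\le\epsilon r/4\}$ is a local minimizer. It has $\operatorname{err}(V)\ge s_1\ge0.99$ and $\|P_Ve_1\|\le\epsilon r/4$.

*The coefficients.* Take a task with $\beta_t=e_1$. Let $\check\beta_t=\hat A_t\hat\vartheta_t$ attain $\rho_t(V)$, and put $d=\|\check\beta_t-\tilde\beta_t\|$. Then

$$d^2/4\le\bar\lambda\{s_V(\tilde\beta_t)-s_V(\check\beta_t)\}.\tag{5}$$

In particular, $d\le2\sqrt{\bar\lambda}\le\epsilon r/4$. The segment from $\tilde\beta_t$ to $\check\beta_t$ thus lies within $2\epsilon r$ of $e_1$. On it, $\|\nabla s_V(\beta)\|=\|P_V\beta\|/\|\beta\|^2\le12\epsilon r$. Now (5) gives $d\le48C_\lambda\epsilon r^{3/2}\sigma$, which is at most $c_1\sigma/4$ for small $c$.

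The second step has $f_t(\hat\beta_t)\le f_t(\check\beta_t)$, so $\|\hat\beta_t-\tilde\beta_t\|\le2d$. Therefore $\|\hat\beta_t-\beta_t\|\ge c_1\sigma/2$. ∎

*Strictness for $r=1$ and one outlier.* Given the designs, the minimum over $K$ is, apart from terms free of the parameters, a concave function of $(X_t^\top Y_t)_t$. This vector has a density, so the function is almost surely differentiable there. Consequently the optimal tuple $(\check\beta_t)_t$ is unique.

The bound $d\le\epsilon/4$ holds for every task. Suppose $V$ did not contain the outlier's $\check\beta_t$. Rotating $V$ toward it would lower that task's weighted penalty at rate at least $0.9\epsilon\bar\lambda$, and raise the others at total rate at most $0.6\epsilon\bar\lambda$. This contradicts local minimality. Hence $V$ is also unique, and all variables are determined up to signs.

### B.3 Proofs of Theorem 2 and Corollary 3

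Put $\zeta_t=\tilde\beta_t-\beta_t$, $\tau_0=\tau\wedge1$ and $\epsilon_0=\epsilon\wedge c_*^2/(4r)$. For a small constant $c$, define

$$S_1=\{t\in S:X_t^\top X_t/n\succeq cI\},\qquad S_0=\{t\in S_1:\|\zeta_t\|\le\tau_0/4\}.$$

Given the designs, the vectors $\zeta_t$, $t\in S_1$, are independent, centered and sub-Gaussian with variance proxy $C/n$. A net argument gives $\|(\zeta_t)_{t\in S_1}\|\le C\sqrt{(p+T)/n}$ with probability at least $1-e^{-p}$.

In both parts of the theorem, $n\tau_0^2\ge C(p+\log(1/\epsilon))$. Covariance concentration and the sub-Gaussian norm bound then give, for $t\in S$,

$$\mathbb P(t\notin S_0)\le3e^{-cn\tau_0^2}\le\epsilon_0e^{-p}.$$

By Markov's inequality, $|S\setminus S_0|\le\epsilon_0T$ with probability at least $1-e^{-p}$.

Give each $b_t$ mass $1/T$, and let $\nu_{\rm in}$ consist of the tasks in $S_0$, for which $b_t=\tilde\beta_t$. The remaining mass is at most $2\epsilon$. We may take $\omega=h+C\sqrt{(p+T)/(nT)}$, so that $\sqrt r\,\omega\lesssim\eta_0$. We may also assume that $\eta_0$ is small, since otherwise there is nothing to prove. By Weyl's inequality, the $r$-th singular value of $T^{-1/2}(P_Ub_t)_{t\in S_0}$ is at least

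$$\sqrt{c_*^2/(2r)-\epsilon_0}-\omega\ge c_*/(4\sqrt r).$$

In part (i), we also have $\|N_Ub_t\|\le h+\tau/4\le\tau/2$ on $S_0$. Proposition 9 with $\mu=c_*^2/16$ proves the theorem.

For the corollary, with probability at least $1-1/T$, all $t\in S$ satisfy $\|\zeta_t\|\le C\sigma$ and $\|P_U\zeta_t\|\le C\sqrt{(r+\log T)/n}$. The ball used for the projection then contains $\beta_t$, so

$$\|\hat\beta_t-\beta_t\|\le2C\sigma\wedge\|P_V\tilde\beta_t-\beta_t\|.$$

This suffices if $\eta_0>\sigma$. Otherwise Theorem 2(i) applies, because $\sigma_\epsilon\le\sigma$. We conclude with

$$\|P_V\tilde\beta_t-\beta_t\|\le\operatorname{err}(V)(1+\|\zeta_t\|)+h+\|P_U\zeta_t\|.\qquad∎$$

### B.4 Proofs of Theorem 4 and Corollary 5

If $\Gamma=0$, then $G$ vanishes at some angle $\theta\ge4\delta$. Spread all tasks over $e_1,\dots,e_r$, and tilt $e_1,\dots,e_k$ by $\theta$. The resulting subspace minimizes the expected loss of every task, and its error is $\sin\theta\ge\delta$.

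If $\Gamma>0$, take $\nu$ from Proposition 10, and let $q\le\epsilon$ be its outlier mass. Use $\lfloor Tq/(1+q)\rfloor$ outliers, with coefficients drawn independently from $\nu_{\rm out}/q$. Spread the other tasks evenly over the $r$ atoms of $\nu_{\rm in}$. Each atom receives at least $|S|/(2r)$ tasks, so the instance is standard. Since $0\le G\le\mathcal L$, rounding changes little: the function $\mathbb E\hat F-F_\nu/(1+q)$ has oscillation at most $Cr\mathcal L/T$.

The space $\mathcal G_k$ has $x$-nets of size $(C/x)^{kp}$ in the projector norm. By symmetrization and Dudley's entropy bound, the expected oscillation of $\hat F-\mathbb E\hat F$ is at most $C\mathcal L\sqrt{kp/T}$. By Markov's inequality and the condition on $T$, the function $(1+q)\hat F-F_\nu$ has oscillation less than $\Delta$ with probability at least $0.99$. Both claims in (ii) follow from Proposition 10.

The lower bounds in Corollary 5 follow from the first paragraph and Proposition 10. For the upper bounds, take $G(\theta)=H_\tau(\sin\theta)$ and apply Proposition 9 with $\omega=0$ and $\mu=1/5$. Use $\tau=1000\epsilon r/m$ in the first regime and $\tau=2$ in the second. ∎

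### B.5 Proof of Proposition 6

(i) Suppose $s=\operatorname{err}(V)>0$, and let $v\in U$ be a leading right singular vector of $N_VP_U$. Then

$$F_{\nu_{\rm in}}(V)\ge s\int|\langle u,v\rangle|\,d\nu_{\rm in}(u)\ge s/(5r).$$

Rotating the principal vectors of $V$ onto those of $U$ gives $V'\supseteq U$ with $\|P_V-P_{V'}\|=s$. This removes the inlier cost and adds at most $\epsilon s<s/(5r)$ to the outlier cost.

(ii) Suppose $U\not\subseteq V$. Rotate $V$ toward the line $U$ through a small angle $t$, in a plane containing $U$ and a nearest line of $V$. The inlier cost falls by at least $t$, and the outlier cost rises by at most $\epsilon t$. ∎

### B.6 Proof of Proposition 9

Put $w(b)=1\wedge(\tau/\|N_Vb\|)$ and $M=\int w(b)bb^\top d\nu$. We use the standard majorization behind iteratively reweighted least squares. Since $x\mapsto H_\tau(\sqrt x)$ is concave, moving from $V$ to $V'$ increases the objective by at most $\frac12\operatorname{tr}\{M(P_V-P_{V'})\}$. Thus $V$ locally maximizes $V'\mapsto\operatorname{tr}(MP_{V'})$.

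Rotating a unit vector $y\in V$ toward a unit vector $a\perp V$ shows that $a^\top My=0$ and $a^\top Ma\le y^\top My$. Hence $V$ is a leading eigenspace of $M$. Interlacing and Weyl's inequality give

$$a^\top Ma\le\lambda_{k+1}(M)\le\lambda_m(N_UMN_U)\le\omega^2+8\epsilon/m,\tag{6}$$

because the outlier part of $M$ has trace at most $8\epsilon$.

Assume $s=\operatorname{err}(V)>0$. Let $v\in U$ be a leading right singular vector of $N_VP_U$, and set $a=N_Vv/s$ and $y=P_Vv$. Then $P_Ua=sv$ and $P_Uy=(1-s^2)v$, so

$$\langle a,b\rangle=s\langle v,b\rangle+\langle a,N_Ub\rangle,\qquad\langle y,b\rangle=(1-s^2)\langle v,b\rangle+\langle y,N_Ub\rangle.$$

Put $B=\int w(b)\langle v,b\rangle^2d\nu_{\rm in}$. By (6) and the triangle inequality,

$$s\sqrt B\le2\omega+\sqrt{8\epsilon/m}.\tag{7}$$

For every $b$, $w(b)|\langle a,b\rangle\langle y,b\rangle|\le2\tau$. The identity $a^\top My=0$ and the Cauchy–Schwarz inequality therefore give

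$$s(1-s^2)B\le2\omega\sqrt B+\omega^2+4\epsilon\tau.\tag{8}$$

If $\tau=2$, then $w\equiv1$ and $B\ge\mu/r$, so (7) proves (ii).

In (i), every inlier has $\|N_Vb\|\le2s+\tau/2\le\max\{\tau,4s\}$. Hence

$$B\ge\frac\mu r\Big(1\wedge\frac\tau{4s}\Big)\ge\frac{\mu\tau}{4r}.$$

It follows that $\omega\le\sqrt B$. By (7), $s\le4\bar\omega/\sqrt\tau+\sqrt{32\bar\epsilon/(m\tau)}<1/2$. So (8) yields

$$\tfrac34s\le3\omega/\sqrt B+4\epsilon\tau/B.$$

If $s>\tau/4$, the right side is at most $6\bar\omega\sqrt{s/\tau}+16\bar\epsilon s\le28s/50$, which is impossible. Thus $s\le\tau/4$ and $B\ge\mu/r$, and the last display proves (i). ∎

### B.7 Proof of Proposition 10 when $\epsilon r\le1$

Take $U=\operatorname{span}(e_1,\dots,e_r)$. Fix $\theta_*$ with $G(\theta_*)=0$. Since $\Gamma>0$, we have $\theta_*<4\delta$. Define

$$F_0(V)=\frac1r\sum_{j\le r}G(\angle(e_j,V)),\qquad\psi(V)=\arcsin\operatorname{err}(V),$$

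$$L=g(\pi/4)\ge\Gamma,\qquad D=\min\{F_0(V):\psi(V)\ge4\delta\}.$$

Thus $D$ is the least cost the inliers pay for an angular error of $4\delta$ or more. Tilting $e_1$ by an angle attaining $\Gamma$, and $e_2,\dots,e_k$ by $\theta_*$, shows that $D\le\Gamma/r$. Recall also that $m\delta=10^{-7}(\epsilon r)^2$. The following three cases cover all $G$.

**Case 1: $G(\pi/4)\ge2L$.** Use $F_\nu=F_0$ and $K=\{\angle(e_1,V)\ge\pi/4\}$. Tilt $e_1$ by an angle attaining $L$, and $e_2,\dots,e_k$ by $\theta_*$. This gives a point of $K$ with value $L/r$, whereas the boundary values are at least $2L/r$. The depth is at least $L/r\ge\Delta$.

**Case 2: $G(\pi/4)<2L$ and $D\ge\epsilon L\delta/8$.** Here the outliers hold a wrong subspace in place.

*Choosing the inliers.* Let $\phi(x)=G(\arcsin\sqrt x)$. We use the standard device of touching $\phi$ from below with a parabola. Let $x_0$ minimize $\phi(x)+32L(x-\frac12)^2$ over $[0,1]$. Since $\phi(\frac12)<2L$, we have $|x_0-\frac12|\le\frac14$. For all $x\in[0,1]$,

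$$\phi(x)\ge\phi(x_0)-64L(x_0-\tfrac12)(x-x_0)-32L(x-x_0)^2.\tag{9}$$

Define $a$ by $a+(1-a)\sin^2\theta_*=x_0$, so that $a\in[1/5,3/4]$. Let $\nu_{\rm in}$ be uniform on the $r$ vectors

$$u_\pm=\sqrt a\,e_1\pm\sqrt{1-a}\,e_2,\qquad e_3,\dots,e_r.$$

Its second moment is at least $2P_U/(5r)$.

*Choosing the outliers.* Put $U'=\operatorname{span}(e_3,\dots,e_r)$ and $W=\operatorname{span}(e_2,e_{r+1},\dots,e_{k+1})$, so that $\dim W=m+1$. Let $\nu_{\rm out}=\epsilon\Omega_W$ and

$$K=\big\{V:\ \|N_VP_W\|_F^2\le32(m+1)\delta^2,\ \ \|N_VP_{U'}\|\le\sin4\delta\big\}.$$

The second constraint is absent if $r=2$. Tilting $e_2,\dots,e_{k+1}$ by $\theta_*$ gives $V_0\in K$ with $F_\nu(V_0)=2\phi(x_0)/r$.

*The pair $u_\pm$ gains little inside $K$.* Let $V\in K$ and $\eta^2=80m\delta^2\le1$. Choose a unit vector $b\perp V$ in $\operatorname{span}(e_1,\dots,e_{k+1})$. Then $\|P_Wb\|^2+\|P_{U'}b\|^2\le\eta^2$, so

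$$\|N_Ve_1\|^2\ge\langle b,e_1\rangle^2\ge1-\eta^2.$$

In particular, $\operatorname{err}(V)\ge\delta$. We also have $|e_1^\top N_Ve_2|\le\|N_Ve_2\|\le\eta$. Therefore $\|N_Vu_\pm\|^2=\bar x\pm q$, with $|\bar x-x_0|\le\eta^2$ and $|q|\le\eta$. When (9) is summed over the pair, the terms linear in $q$ cancel, leaving

$$\phi(\bar x+q)+\phi(\bar x-q)\ge2\phi(x_0)-160L\eta^2.$$

*Reaching the boundary is costly.* If the first constraint is tight, the outliers cost at least $\epsilon\Gamma/12$, by Lemma 8. If the second is tight, the inliers $e_3,\dots,e_r$ cost at least $D$. Indeed, Lemma 7(i) provides a subspace $V'$ with $P_{U'}N_{V'}P_{U'}=P_{U'}N_VP_{U'}$ at which $e_1$ and $e_2$ cost nothing, and this subspace has $\psi(V')\ge4\delta$.

Both costs are at least $\epsilon rD/12\ge\epsilon^2rL\delta/96$. Hence on the boundary of $K$,

$$F_\nu(V)-F_\nu(V_0)\ge\frac{\epsilon^2rL\delta}{96}-\frac{160L\eta^2}r=\Big(\frac1{96}-0.00128\Big)\epsilon^2rL\delta\ge\Delta.$$

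**Case 3: $D<\epsilon L\delta/8$.** Here some outliers occupy the spare dimensions of $V$, while others drag it away from $U$. Put

$$\epsilon'=\frac\epsilon2\wedge\frac{4\Gamma}{rL\delta},\qquad\kappa=\frac{\epsilon'L}2,\qquad\text{so that}\qquad\kappa\delta=\frac{\epsilon L\delta}4\wedge\frac{2\Gamma}r\ge2D.$$

*An auxiliary problem.* Let $(V_1,\theta_1)$ minimize

$$F_0(V)+\epsilon'G(\theta)-\kappa\big[(\psi(V)+\theta)\wedge\tfrac\pi3\big]$$

over the compact set $\mathcal G_k\times[0,\pi/2]$. Write $J=F_0(V_1)+\epsilon'G(\theta_1)$ and $\alpha=(\psi(V_1)+\theta_1)\wedge\frac\pi3$. Then for every pair $(V,\theta)$,

$$F_0(V)+\epsilon'G(\theta)\ge J+\kappa\Big\{\big[(\psi(V)+\theta)\wedge\tfrac\pi3\big]-\alpha\Big\}.\tag{10}$$

Substituting a pair of zero cost gives $J\le\kappa\pi/3$.

*The instance.* Write $P_UN_{V_1}P_U=\sum_{j\le r}\sin^2\psi_j\,v_jv_j^\top$, where $\psi_1=\psi(V_1)$. Let $V_0$ be obtained by tilting each $v_j$ by $\psi_j$, and $e_{r+1},\dots,e_k$ by $\theta_*$. Lemma 7(ii) gives

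$$z=\cos\alpha'\,v_1+\sin\alpha'\,z^\perp,\qquad\angle(z,V_0)=\theta_1,\qquad\alpha\le\alpha'\le\pi/2.$$

Let $W=\operatorname{span}(e_{r+1},\dots,e_k)$. Take $\nu_{\rm in}$ uniform on $e_1,\dots,e_r$, and let $\nu_{\rm out}$ be $\frac\epsilon2\Omega_W$ plus an atom of mass $\epsilon'$ at $z$. Then $F_\nu(V_0)=J$.

Put $\eta^2=32(m-1)\delta^2$ and $K_1=\{V:\|N_VP_W\|_F\le\eta\}$. This set contains $V_0$, and it is all of $\mathcal G_k$ if $m=1$. Our choice of $\delta$ gives $3\eta^2\le\delta$ and $3\kappa\eta^2\le\epsilon\Gamma/48$.

*A geometric inequality.* We claim that

$$\psi(V)+\angle(z,V)\ge\alpha-3\eta^2\qquad\text{for all }V\in K_1.\tag{11}$$

Choose a unit vector $b\perp V$ in the $(k+1)$-dimensional space $U\oplus\operatorname{span}(z^\perp)\oplus W$. Write $b=\varsigma b'+P_Wb$, where $b'$ is a unit vector in $U\oplus\operatorname{span}(z^\perp)$ and $\varsigma\ge1-\eta^2$. Let $\chi=\arcsin\|P_Ub'\|$. Then

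$$\sin\psi(V)\ge\varsigma\sin\chi,\qquad\sin\angle(z,V)\ge|\langle b,z\rangle|\ge\varsigma\sin(\alpha'-\chi).$$

With $\chi_0=\chi\wedge\alpha$, the two sines are therefore at least $\varsigma\sin\chi_0$ and $\varsigma\sin(\alpha-\chi_0)$, respectively. For $0\le t\le\pi/3$, we have $\arcsin(\varsigma\sin t)\ge(1-2\eta^2)t$, because the derivative of $\arcsin$ is at most 2 on $[0,\sqrt3/2]$. Adding the two bounds proves (11).

*The boundary of $K_1$.* If $m\ge2$ and $\|N_VP_W\|_F=\eta$, then (10), (11) and Lemma 8 give

$$F_\nu(V)\ge J-3\kappa\eta^2+\epsilon\Gamma/24\ge J+\epsilon\Gamma/48.$$

*Accurate subspaces in $K_1$.* Suppose $V\in K_1$ and $\psi(V)\le2\delta$. By (11), $\theta=\angle(z,V)\ge\alpha-3\delta$. There are two possibilities.

- If $\alpha\le\pi/3-\delta$, apply (10) to $\theta$ and a subspace attaining $D$. This gives $D+\epsilon'G(\theta)\ge J+\kappa\delta$.
- Otherwise $\theta\ge\pi/4$, so $\epsilon'G(\theta)\ge\epsilon'L=2\kappa\ge J+\kappa\delta$.

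Either way, $F_\nu(V)\ge\epsilon'G(\theta)\ge J+\kappa\delta/2$. In particular, $\psi(V_0)>2\delta$. Thus $K=K_1\cap\{\psi\ge2\delta\}$ is a trap of depth

$$\frac{\epsilon\Gamma}{48}\wedge\frac{\kappa\delta}2\ge\frac{\epsilon\delta\Gamma}8\ge\Delta,$$

and every point of it has error at least $\sin2\delta\ge\delta$. ∎

### B.8 Proof of Proposition 10 when $\epsilon r\ge C_0$

The outliers can now contest several directions of $U$ at once. Keep $U$ and $\theta_*$ as in B.7, and let $W=\operatorname{span}(e_{r+1},\dots,e_k)$. Put

$$d=\lfloor\epsilon r/C_0\rfloor\wedge m,\qquad a_0=\tfrac1{16}\sqrt{d/m}.$$

Then $1\le d\le r$ and $a_0\ge\mathcal R/1088\ge100\delta$. Choose $a,\psi,\theta$ as follows.

- If $g(2a_0)\le48g(1.5a_0)$, take $a=a_0$, let $\psi\ge2a$ attain $g(2a)$, and take $\theta=\theta_*$.
- Otherwise take $a=1.5a_0$, and let $\psi=\theta\ge a$ attain $g(a)$. In this case, $48g(a)<g(2a_0)\le g(1.5a)$.

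In both cases $\psi+\theta\ge2a$, and since $d/r\le\epsilon/48^2$,

$$\frac drG(\psi)+\frac\epsilon2G(\theta)\le\frac\epsilon{48}\,g(1.5a).\tag{12}$$

Let $V_0$ be obtained by tilting $e_1,\dots,e_d$ by $\psi$, and $e_{d+1},\dots,e_k$ by $\theta_*$. For $i\le d$, Lemma 7(ii) gives $z_i=\cos\alpha'\,e_i+\sin\alpha'\,z_i^\perp$ at angle $\theta$ from $V_0$. Here $2a\le\alpha'\le\pi/2$, and the $z_i^\perp$ are orthonormal and orthogonal to $U\oplus W$.

Take $\nu_{\rm in}$ uniform on $e_1,\dots,e_r$. Let $\nu_{\rm out}$ be $\frac\epsilon2\Omega_W$ plus an atom of mass $\epsilon/(2d)$ at each $z_i$. Then $F_\nu(V_0)$ is the left side of (12).

Now let $\operatorname{err}(V)\le\delta$. We show that $F_\nu(V)\ge\epsilon g(1.5a)/24$.

If $\|N_VP_W\|_F^2>d/16$, this follows from Lemma 8, because $2m(1.5a)^2\le d/16$.

Otherwise choose a $d$-dimensional subspace $E\perp V$ inside $U\oplus W\oplus\operatorname{span}(z_1^\perp,\dots,z_d^\perp)$. Then

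$$\sum_{i\le d}\big(1-\|P_Ez_i^\perp\|^2\big)=\|P_EP_U\|_F^2+\|P_EP_W\|_F^2\le d\delta^2+\frac d{16}\le\frac d8.$$

At least half of the indices therefore satisfy $\|N_Vz_i^\perp\|^2\ge3/4$. For these indices, since $a\le3/32$,

$$\|N_Vz_i\|\ge\tfrac{\sqrt3}2\sin2a-\delta\ge1.5a.$$

These atoms alone cost at least $\epsilon g(1.5a)/4$.

Comparing with (12), every $V$ with $\operatorname{err}(V)\le\delta$ satisfies

$$F_\nu(V)-F_\nu(V_0)\ge\epsilon g(1.5a)/48\ge\epsilon\Gamma/48\ge\Delta.$$

Hence $\{\operatorname{err}\ge\delta\}$ contains $V_0$ and is the required trap. ∎

## References

Y. Duan and K. Wang (2023). Adaptive and robust multi-task learning. *Annals of Statistics* 51.

Y. Huang, Y. Feng and Z. Ying (2025). Robust and adaptive spectral method for representation multi-task learning with contamination. arXiv:2509.06575.

G. Lerman, K. Li, T. Maunu and T. Zhang (2025). Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533.

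G. Lerman and T. Maunu (2018). Fast, robust and non-convex subspace recovery. *Information and Inference* 7.

G. Lerman and T. Zhang (2014). $l_p$-recovery of the most significant subspace among multiple subspaces with outliers. *Constructive Approximation* 40.

T. Maunu, T. Zhang and G. Lerman (2019). A well-tempered landscape for non-convex robust subspace recovery. *Journal of Machine Learning Research* 20.

A. D. McRae and R. Y. Zhang (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Y. Tian, Y. Gu and Y. Feng (2025). Learning from similar linear representations: Adaptivity, minimaxity, and robustness. *Journal of Machine Learning Research* 26. arXiv:2303.17765.

Y. Tian, M. Li and M. Avella Medina (2026). Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681.

N. Tripuraneni, C. Jin and M. I. Jordan (2021). Provable meta-learning of linear representations. *International Conference on Machine Learning*.

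P. Wang, M. Díaz and L. Jiang (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.
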